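# Global Minima of Shallow ReLU Networks on Random Data: Pinned Neurons, Frozen Components, and the Width Needed for Mode Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer ReLU network can fit $n$ generic samples in $\mathbb R^d$ with $O(n/d)$ neurons, but its global minima are only known to be connected from width $n+1$ on. We show that the larger width is needed even for random data and even modulo permutations. We take Gaussian inputs, noisy labels from an essentially arbitrary target, and $\log^4 n\le d\le n^c$. With high probability, the zero-loss set is disconnected modulo permutations at **every** width from $Cn\log n/d$ to $n-1$. At most of these widths it has exponentially many inequivalent components. In these components each neuron is held near a non-differentiable point of the loss, and no neuron can be switched off.

## 1 Introduction

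Mode connectivity is the property that global minima of the training loss can be joined by paths of global minima. It is commonly attributed to over-parameterization. For $n$ samples in $\mathbb R^d$, there are two natural candidates for the required width. At width of order $n/d$, the parameters outnumber the samples. At width $n$, the output weights alone can fit the labels.

General proofs of connectivity need the second width, while the known counterexamples use specially constructed datasets. This leaves open whether mild over-parameterization connects the global minima on typical data. We answer this negatively. Above the threshold $n/d$, up to a logarithmic factor, connectivity first occurs at width $n$ or $n+1$.

### 1.1 Related Work

**Mode Connectivity.** Low-loss paths between solutions were studied by Freeman & Bruna (2017) and observed by Garipov et al. (2018) and Draxler et al. (2018). Entezari et al. (2022) emphasized that solutions should be compared modulo permutations. Nguyen (2021) proved connectivity at width $n+1$ and gave a disconnected example at width $n$. Kuditipudi et al. (2019) connected dropout-stable solutions, and built for each width a dataset with disconnected minimizers. For regularized objectives, see Kim et al. (2025) and Baturin (2026). To our knowledge, no earlier result decides connectivity of the whole zero-loss set on random data at widths between $n/d$ and $n$.

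**Mild Over-parameterization.** Width $4\lceil n/d\rceil$ suffices for interpolation (Bubeck et al., 2020). Near this width, most activation patterns have no bad differentiable local minimum (Karhadkar et al., 2024). Spurious valleys are absent at width $n$ (Venturi et al., 2019), and present for certain datasets up to width $n-2d+2$ (Sharifnassab et al., 2020). These results concern reaching zero loss. They do not describe the components of the zero-loss set.

**Non-differentiable Points.** Laurent & von Brecht (2018) and Yun et al. (2019) studied minima at which training inputs lie on activation boundaries. Wu et al. (2025) split each input weight into radial and tangential directions, and certified local minimality one neuron at a time using one-sided derivatives. We use this splitting and this type of certificate. Since the residual vanishes at a global minimum, we apply them to an auxiliary vector. It plays the role of a self-stress in the rigidity theory of Roth & Whiteley (1981).

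### 1.2 Main Contribution

- We give a first-order certificate that a global minimum lies in a component in which no neuron can vanish (Lemma 3.2).
- We show that random data provides enough pinned neurons to meet this certificate (Propositions 4.3 and 4.4).
- We deduce that mode connectivity modulo permutations fails at all widths from $Cn\log n/d$ to $n-1$ (Theorem 4.1).

## 2 Setup

**Network Architecture.** Let $\sigma(z)=\max(z,0)$ and $\tilde x=(x,1)$. For $w\in\mathbb R^{d+1}$, put $\phi(w)=(\sigma(w\cdot\tilde x_k))_{k\le n}$. The zero-loss set at width $m$ is
$$\mathcal Z_m=\Big\{(a_i,w_i)_{i\le m}:\ \sum_i a_i\phi(w_i)=y\Big\}.$$
Positive rescalings of neurons preserve each connected component. Two components are *equivalent* if a permutation of neurons maps one onto the other. A component is *frozen* if $a_i\phi(w_i)\ne0$ for every $i$ at each of its points. Equivalence preserves this property.

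**Data.** The inputs $x_k$ are independent $\mathcal N(0,I_d)$ vectors. The labels are $y_k=f(x_k)+\xi_k$, with independent $\mathcal N(0,1)$ noise. The target $f$ is any measurable function with $|f(x)|\le n$ for $|x|\le d$. Since labels can be rescaled, this includes teacher networks with small noise.

We assume $\log^4n\le d\le n^c$ and let $n\to\infty$. With probability $1-O(1/n)$,
$$|\tilde x_k|\le d,\qquad n^{-2}\le|y_k|\le2n\qquad\text{for all }k.\tag{1}$$
The first bound makes $\phi$ $n$-Lipschitz.

**Notation.** Let $\bar\Phi$ be the Gaussian tail function. Set
$$t=n^{1/100000},\quad p=t/n,\quad \bar\Phi(\tau)=p,\qquad \gamma=n^{-25},\quad\Delta=n^{-45},\quad\varepsilon=n^{-65}.$$
Then $1.99\log n\le\tau^2\le2\log n$. The symbol $\tilde O$ hides an absolute power of $d$. We take $c$ so small that every such factor is at most $t^{0.001}$. A quantity is *negligible* if it is eventually smaller than every power of $1/n$.

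## 3 Pinned Neurons

### 3.1 A Conserved Quantity

Let $e$ be the first coordinate vector, and define the window
$$\mathcal W=\Big\{x:\ 0.06\tau\le e\cdot x\le5\tau,\quad \Big|\tfrac{|x|^2-(e\cdot x)^2}{d-1}-1\Big|\le\tau^{-2}\Big\}.$$
We call $A=\{k:x_k\in\mathcal W\}$ the *reservoir* and its complement the *bulk*. Except with negligible probability, $N=|A|$ lies in $[n^{0.99},n^{0.997}]$.

For $r\in\mathbb R^A$, let $g(w)=\sum_{k\in A}r_k\sigma(w\cdot\tilde x_k)$. Every point of $\mathcal Z_m$ satisfies
$$\sum_i a_i\,g(w_i)=r\cdot y_A.\tag{2}$$
If moving any neuron lowers its term in (2), no other neuron can compensate. We now make this quantitative.

Let $s=\pm1$, and let $J$ be a possibly empty set of bulk indices with $sy_k>0$ on $J$. Let $V_J$ be the space of all $w$ for which $(w\cdot\tilde x_k)_{k\in J}$ is a multiple of $(|y_k|)_{k\in J}$.

**Definition 3.1.** A unit vector $w\in V_J$ is a *trap* with sign $s$ and *block* $J$ if:

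- **(T1)** For each $k\notin J$, either $w\cdot\tilde x_k<-d/n$, or $k\in A$ and $w\cdot\tilde x_k\in\{0\}\cup(d/n,\infty)$. If $J\neq\emptyset$, then $\max_{k\in J}w\cdot\tilde x_k\ge1/n$.
- **(T2)** $-\varepsilon\le sg(w)\le0$.
- **(T3)** $sg(w+u)\le sg(w)-|u|/n$ for all $u\in V_J\cap w^\perp$ with $|u|\le1/n$.

A trap with an empty block is a *reservoir trap*.

### 3.2 Identifying Frozen Components

Suppose that the bulk is partitioned into blocks, each with a trap $\bar w_i$ of sign $s_i$. There is a unique $\lambda_i^0>0$ for which $s_i\lambda_i^0\phi(\bar w_i)$ fits its block. What remains to be fitted on the reservoir is
$$y'=y_A-\sum_{\text{blocks}}s_i\lambda_i^0\phi(\bar w_i)_A.\tag{3}$$
Let $\Pi$ denote restriction to $A$ followed by projection onto $r^\perp$.

A basis $(\psi_i)$ of a Euclidean space is *good for $b$* if its positive cone contains the ball of radius $\gamma$ around $b$, and every $z$ in that cone has coefficient sum at most $2n^4|z|$.

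**Lemma 3.2.** *Assume (1) and $-2\Delta\le r\cdot y_A\le-\Delta$. Suppose that $N-1$ reservoir traps give a basis $s_i\Pi\phi(\bar w_i)$ of $r^\perp$ that is good for $\Pi y'$. Let $m$ be $N-1$ plus the number of blocks. Then $\mathcal Z_m$ has a frozen component. Throughout it, the bulk points activating each neuron are exactly its block.*

**Lemma 3.3.** *Consider finitely many vectors of norm at most $n$, in dimension less than $n$, whose convex hull contains the ball of radius $n^{-3}$ around $0$. Let $b$ be Gaussian with any mean and identity covariance. With probability at least $1-n^{-6}$, some of the vectors form a basis that is good for $b$.*

The proofs are in Appendices A and B.

## 4 Main Results

### 4.1 The Width Needed for Connectivity

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for $\log^4n\le d\le n^c$, the following holds with probability $1-O(1/n)$.*

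1. *For every $m$ with $Cn\log n/d\le m\le n-1$, the set $\mathcal Z_m$ has both a frozen and a non-frozen component. In particular, it is disconnected modulo permutations.*
2. *For these $m$, there are at least $2^{\min(m/2,\,n-1-m)-1}$ pairwise inequivalent frozen components.*

**Remark 4.2.** For $m\ge n+1$, the set $\mathcal Z_m$ is connected. This is essentially due to Nguyen (2021), and Appendix F recalls the argument. The upper end of the range in Theorem 4.1 is therefore optimal to within one neuron.

### 4.2 Traps in Random Data

Draw $r_1,\dots,r_n$ independently from $\mathcal N(0,1)$, independently of the data, and use the coordinates in $A$ as $r$. The next two propositions are proved in Appendices C–E.

**Proposition 4.3.** *Let $j_0=\lfloor d/(1600\tau^2)\rfloor$. With probability $1-O(n^{-7})$, for every interval $\mathcal I\subset[n]$ of length at most $j_0$ and every sign $s$, the set $J=\{k\in\mathcal I\setminus A:sy_k>0\}$ is empty or is the block of a trap.*

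**Proposition 4.4.** *With probability $1-O(n^{-7})$, there are finitely many reservoir traps whose vectors $s\Pi\phi(w)$ have a convex hull containing the ball of radius $n^{-3}$ around $0$ in $r^\perp$.*

### 4.3 Proof of Theorem 4.1

By Bubeck et al. (2020), any real labels on inputs in general position can be fitted with $4\lceil n/d\rceil\le m-1$ ReLU neurons. Padding with zero neurons gives a non-frozen component.

**Choosing the width.** For each sign, cut $[n]$ into $\lceil n/j_0\rceil$ intervals of length at most $j_0$. This partitions the bulk into $m_0\le2\lceil n/j_0\rceil$ blocks of the form in Proposition 4.3. An extra cut between consecutive members of a block preserves that form and adds one block. There are $n-N-m_0$ possible extra cuts.

To reach width $m$, we need $\ell=m-(N-1)-m_0$ of them. For large $C$, we have $\ell\ge m/2$. The number of admissible partitions is thus
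$$\binom{\ell+(n-1-m)}{\ell}\ge2^{\min(m/2,\,n-1-m)}.$$
Components obtained by Lemma 3.2 from different partitions are inequivalent. It suffices to find one $r$ for which, at every $m$, the lemma applies to at least half of these partitions.

**Choosing $r$.** Let $\mathcal F$ be generated by the inputs, $r$, and the bulk labels. Traps depend only on $\mathcal F$, and we select them measurably. Given $\mathcal F$, the components of $\xi_A$ along $r$ and in $r^\perp$ are independent standard Gaussians. The event
$$E=\{-2\Delta\le r\cdot y_A\le-\Delta\}$$
depends only on the first component. Its conditional probability is at most $\Delta$, except on the negligible event $|r|<1$. The vector $\Pi y'$ depends only on the second component.

Let $B$ be the event that one of the propositions fails, or that for some $m$ more than half of the partitions have no good basis. Lemma 3.3, Markov's inequality and a union bound over $m$ give
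$$\mathbb P(B\cap E)=O(n^{-5}\Delta).$$

Now condition on the data instead. Then $r\cdot y_A\sim\mathcal N(0,|y_A|^2)$. Under (1), with $A\neq\emptyset$, this gives $\mathbb P(E\mid\text{data})\ge\Delta/(4n^2)$. By Markov's inequality, $\mathbb P(B\cap E\mid\text{data})$ is smaller than this bound except with probability $O(n^{-3})$. Hence some $r$ satisfies $E$ and avoids $B$. ∎

## 5 Summary and Discussion

On random data, having $d$ times more parameters than samples does not connect the global minima of a shallow ReLU network. An explanation of mode connectivity below width $n$ must therefore use properties of the particular solutions, such as dropout stability.

Our result concerns the existence of separate components. It does not say that gradient descent finds them, or that the barriers around them are high. The exponent $c$ is small and has not been optimized. The single width $n$, and widths within a logarithmic factor of $n/d$, remain undecided.

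# Appendix

## A Proof of Lemma 3.2

By (1) and (T1), each $\lambda_i^0$ lies in $[n^{-3},2n^2]$. Hence $|y'|\le3n^4$. By goodness, every point within $\gamma/2$ of $\Pi y'$ has all basis coefficients at least $\gamma/(2n)$, with sum $O(n^8)$.

Let $\mathcal O$ be the open set of parameters satisfying, for all $i$,
$$s_ia_i>0,\qquad |a_i|w_i=\lambda_i(\bar w_i+u_i),\qquad\lambda_i>0,\quad u_i\perp\bar w_i,\quad|u_i|<1/n.$$
We show that $\mathcal Z_m\cap\mathcal O$ is nonempty and closed. It is then a union of components of $\mathcal Z_m$.

**Nonempty.** Let $\bar w_1$ be one of the reservoir traps, and fix a unit vector $u\perp\bar w_1$. By (T1),
$$\phi(\bar w_1+\alpha u)=\phi(\bar w_1)+\alpha\chi\qquad(0\le\alpha\le1/n),$$
where $\chi$ is supported on $A$ and $|\chi|\le n$. By (T3), $s_1r\cdot\chi\le-1/n$.

For $\mu\in[0,4n\Delta]$, give the reservoir traps the coefficients $\lambda_i(\mu)$ that represent $\Pi(y'-\mu s_1\chi)$. Give the other traps the coefficients $\lambda_i^0$. Set $u_1=\mu u/\lambda_1(\mu)$ and all other $u_i=0$.

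This network lies in $\mathcal O$ and fits the bulk. Its error on $A$ is parallel to $r$. The inner product of this error with $r$ is
$$\sum_i\lambda_is_ig(\bar w_i)+\mu s_1r\cdot\chi-r\cdot y_A.$$
The sum lies in $[-n^9\varepsilon,0]$. The whole expression is therefore positive at $\mu=0$ and negative at $\mu=4n\Delta$. At some intermediate $\mu$, the error vanishes.

**Closed.** Take any point of $\mathcal Z_m\cap\mathcal O$. By (T1), a bulk point can activate only the neuron whose block contains it. That neuron must fit its block exactly, so $u_i\in V_{J_i}$, where $J_i$ is its block. Now (2), (T2) and (T3) give
$$\sum_i\lambda_i|u_i|\le2n\Delta.\tag{4}$$

For a neuron with a nonempty block, evaluate at a member with $\bar w_i\cdot\tilde x_k\ge1/n$. This gives $|\lambda_i-\lambda_i^0|\le n^2\lambda_i|u_i|$. Since $\phi$ is $n$-Lipschitz, the equations on $A$ imply
$$\Big|\sum_{\text{reservoir traps}}\lambda_is_i\Pi\phi(\bar w_i)-\Pi y'\Big|\le n^5\Delta\le\gamma/2.$$
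Thus $\lambda_i\ge\gamma/(2n)$ for every neuron, and (4) yields $|u_i|\le1/(2n)$. These two bounds pass to limits, so $\mathcal Z_m\cap\mathcal O$ is closed.

Finally, each reservoir trap has a nonzero feature vector, and by (T1) it keeps its active points throughout $\mathcal O$. Every other neuron is active on its block. Hence the components are frozen. ∎

## B Proof of Lemma 3.3

We perturb the right-hand sides of a linear program, as in Kelner & Spielman (2006).

Apply Carathéodory's theorem to the points $\pm n^{-3}e_j$. We may then keep at most $2n^2$ vectors $\psi_i$ whose hull contains the ball of radius $n^{-4}$. Draw independent $c_i$ uniformly from $[1,2]$. The polytope $P=\{q:q\cdot\psi_i\le c_i\ \forall i\}$ is almost surely simple, and it lies in the ball of radius $2n^4$.

Let $F(b)=\max_{q\in P}q\cdot b$, and let $q_*$ be the almost surely unique maximizer.

If constraint $i$ is slack at $q_*$, then $q_*$ is the unique maximizer with that constraint removed. The latter does not depend on $c_i$. Hence, except with probability $2n^{-7}$, all nonzero slacks exceed $n^{-9}$. Every other vertex is then at distance at least $n^{-10}$ from $q_*$.

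The function $F$ is convex and $2n^4$-Lipschitz, so its Gaussian smoothing has second derivatives at most $2n^4$. Put $h=n^{-24}$. By Markov's inequality, except with probability $n^{-7}$,
$$F(b+he_j)+F(b-he_j)-2F(b)\le2n^{12}h^2\quad\text{for all }j.$$
Convexity then gives
$$F(b+z)-q_*\cdot(b+z)\le2n^{12}h^2\qquad(|z|\le h/\sqrt n).\tag{5}$$

Suppose another vertex $q'$ is optimal at $b+z$, with $|z|\le h/(2\sqrt n)$. Move $z$ a further $h/(2\sqrt n)$ in the direction $q'-q_*$. The left side of (5) becomes at least $n^{-10}h/(2\sqrt n)$, a contradiction.

Thus the cone of the constraints tight at $q_*$ contains the ball of radius $\gamma$ around $b$. If $z=\sum\lambda_i\psi_i$ lies in this cone, then $\sum\lambda_i\le q_*\cdot z\le2n^4|z|$. ∎

## C Counting Traps

In this appendix, a *sample* consists of between $n-2d$ and $n$ independent standard Gaussian pairs $\zeta_k=(x_k,r_k)$. Its inputs are denoted by $X$. Constants may depend on the sizes of bounded index sets.

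### C.1 Caps

A *frame* $(v_0,U,V)$ consists of:

- a vector $v_0\in\mathbb R^d$ with $v_0\cdot e=0.1$ and $|v_0|^2\le0.02$;
- a subspace $U\subset\mathbb R^d$, orthogonal to $e$ and $v_0$, with $\dim U\ge0.99d$;
- a subspace $V\subset\mathbb R^{d+1}$ containing all the vectors $w_v^0$ defined below.

Write $\dim V=b+1$ and $\rho^2=1-|v_0|^2$. Integrals $dv$ and probabilities $\mathbb P_v$ refer to the unit vector $v=v_0+\rho\hat v$, with $\hat v$ uniform on the unit sphere of $U$. Put
$$\delta=t^{-0.01},\quad\eta=\delta/t,\quad\omega=\delta\eta,\qquad w_v^0=(v,-\tau-\eta),\quad h_v(x)=w_v^0\cdot\tilde x.$$
The *cap* $C_v=\{v\cdot x>\tau\}$ has mass $p$. It splits into the *band* $\{|h_v|\le\eta\}$ and the *interior* $\{h_v>\eta\}$. The *core* is $\{|h_v|\le\omega\}$. Gaussian tail estimates give
$$\mathbb P(\text{band})\le3\tau\eta p,\qquad n\,\mathbb P(\text{core})\ge t^{-0.02}.$$
Since $v\cdot e=0.1$, a point conditioned on the core or on the interior misses $\mathcal W$ with probability at most $t^{-20}$.

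Define $D(x)=\max\{p,\bar\Phi((\tau-v_0\cdot x)/\rho)\}$. Then $\mathbb ED\le2p$. If $v_0\cdot x\le\tau/2$, then $D(x)\le n^{-0.24}$, and the opposite event has probability at most $n^{-12}$. Hence
$$n\,\mathbb ED^a\le2n^{-0.055a}\qquad(2\le a\le200).\tag{6}$$

Call a bounded tuple $x_1,\dots,x_l$ *regular* if the Gram matrix of its projections on $U$, divided by $\dim U$, is entrywise within $\tau^{-2}$ of the identity. Extending a regular tuple by Gaussian points destroys regularity only with negligible probability, because $d\ge\log^4n$.

For Gram matrix $\Lambda$, the density of $(\hat v\cdot x_i)_i$ is proportional to $(1-a^\top\Lambda^{-1}a)^{(\dim U-l-2)/2}$. Expanding its logarithm gives:

**(G)** For a regular tuple, this density is within constant factors of the standard Gaussian density on any cube $[-C\tau,C\tau]^l$.

For large $C$, the complement of the cube has probability at most $p^l$. Thus regular tuples satisfy
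$$\mathbb P_v(x_1,\dots,x_l\in C_v)\le C\prod_iD(x_i).\tag{7}$$

### C.2 Weights

Let $\bar x$ be the projection of $\tilde x$ on $V$. Put $S_v=\mathbb E[\bar x\bar x^\top\mid\text{interior}]$ and $\Sigma_v=\sum_{\text{interior}}\bar x_k\bar x_k^\top$. On the interior, $v\cdot x$ has variance of order $\tau^{-2}$. It follows that $d^{-1}I\preceq S_v\preceq dI$, and at most one eigenvalue of $S_v$ exceeds $1$.

Define the event $\Gamma_v=\Gamma_v^1\cap\Gamma_v^2$ as follows.

- $\Gamma_v^1$: the band contains exactly $b$ points, all in the core and in $\mathcal W$, and their vectors $\bar x_k$ have $b$-th singular value at least $d^{-3}$.
- $\Gamma_v^2$: the interior contains at most $2t$ points, all in $\mathcal W$, and $\|\Sigma_v-tS_v\|\le t^{0.6}$.

Let $p_1=\mathbb P(\Gamma_v^1)$ for a sample of size $n$. For the other sample sizes, this probability is $p_1(1+O(d^2/n))$. We claim that
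$$p_1\ge\tfrac12\tbinom nb\,\mathbb P(\text{core})^b.\tag{8}$$
The expected number of band points is $o(1)$, so only the singular value needs checking. Choose $b$ orthonormal vectors in $V\cap(v,0)^\perp$, of which $b-1$ have last coordinate zero. In these directions the core points give $b-1$ independent Gaussian columns, and one further independent column of norm at least $1$ with high probability. With probability $1-o(1)$, each column has distance at least $d^{-2}$ from the span of the others. The least singular value is then at least $d^{-2.5}$, proving (8).

By Bernstein's inequality, $\Gamma_v^2$ fails with probability at most $t^{-10}$ given $\Gamma_v^1$. This remains true with up to two fixed interior points from $\mathcal W$.

On $\Gamma_v$, let $w_v$ be the projection of $w_v^0$ onto the subspace of $V$ that vanishes at the band points. Then $|w_v-w_v^0|\le d^{3.5}\omega\le\eta/(2d)$. Define
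$$G_v=\sum_{\text{interior}}r_k\bar x_k+\delta\sum_{\text{band}}r_k\bar x_k.$$
Let $R_v^s$ be the event that
$$-sr_k\in[1,2]\ \text{ on the band},\qquad|G_v|\le\delta d^{-4},\qquad-\varepsilon\le sG_v\cdot w_v\le0.$$
The weight of $v$ is
$$W_v^s=\frac{\mathbf 1_{\Gamma_v}\mathbf 1_{R_v^s}}{p_1\,\mathbb P(R_v^s\mid X)}.$$
It depends only on the sample points in $C_v$. We omit $s$ when it is fixed.

**Lemma C.1.** *If all $|\tilde x_k|\le d$ and $W_v^s>0$, then $w_v/|w_v|$ satisfies (T1)–(T3) for the sample, with an empty block and with $V$ in place of $V_J$.*

*Proof.* Band points have pre-activation $0$. All other points have pre-activation at least $\eta/2$ in absolute value. Since $1\le|w_v|\le d$, this gives (T1). The identity $g(w_v)=G_v\cdot w_v$ gives (T2).

For $u\in V\cap w_v^\perp$ with $|u|\le d/n$,
$$g(w_v+u)-g(w_v)=G_v\cdot u+\sum_{\text{band}}r_k\big(\sigma(u\cdot\bar x_k)-\delta\,u\cdot\bar x_k\big).$$
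As $\sigma(z)-\delta z\ge\delta|z|$, multiplying by $s$ gives at most $\delta(d^{-4}-d^{-3})|u|$. This proves (T3). ∎

On $\Gamma_v$, condition on $X$ and on the band values of $r$ in their allowed range. Then $G_v$ is Gaussian, with mean $\tilde O(\delta)$ and covariance $\Sigma_v$, where $\|\Sigma_v^{-1}\|=\tilde O(1/t)$. Its density on the allowed ball is therefore within a factor $1+o(1)$ of its maximum. We draw two consequences.

First, let $O$ be a bounded index set. Fixing $r_O$ raises $\mathbb P(R_v\mid X)$ by at most a constant factor, since $\det\Sigma_v$ changes by a factor $1+o(1)$ when these points are removed. By (8), fixing $x_O$ raises $\mathbb P(\Gamma_v^1)$ by at most $C(2dt^{0.02})^{|O|}$. Thus
$$\mathbb E[W_v\mid\zeta_O]\le Ct^{|O|}.\tag{9}$$

Second, let $\pi_0=(\bar\Phi(1)-\bar\Phi(2))\,\mathbb P(\text{core})$. Let $\nu(T)$ be $(2\pi T)^{-(b-2)/2}$ times the volume of a $(b-2)$-dimensional ball of radius $\delta d^{-4}$. Since $\det\Sigma_v\le2d\,t^{b+1}$ and $\varepsilon$ is a fixed power of $n$,
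$$W_v\le W_{\max}:=\frac{n^{C}}{\binom nb\pi_0^b\,\nu(t)}\le t^{0.6d}.\tag{10}$$
The last step uses $\binom nb\pi_0^b\ge t^{-0.03d}$ and $\nu(t)\ge t^{-0.52d}$.

### C.3 Pairs of Caps

**Lemma C.2.** *Let $\Psi(v,v')$ be the supremum of $\mathbb E[W_vW_{v'}\mid\zeta_O]$ over the values of $\zeta_O$. There is an absolute $C_0$ such that, for fixed $L$ and $|O|$ and large $n$,*
$$\iint\Psi(v,v')\,\mathbb P(C_v\cap C_{v'})^L\,dv\,dv'\le n^{C_0}t^{2|O|}n^{-1.9L}.$$

*Proof.* Let $\theta$ be the angle between $v$ and $v'$, and $\hat\theta$ the angle between $\hat v$ and $\hat v'$. The density of $\cos\hat\theta$ is at most $\sqrt d\,(\sin\hat\theta)^{0.98d}$. We have $\cos\theta\ge-0.98$, and $\sin\theta\ge\frac12\sin\hat\theta$ for small $\hat\theta$.

Pairs with $\sin\theta<t^{-0.7}$ have measure at most $t^{-0.68d}$. By (9) and (10), their contribution is negligible. Assume from now on that $\sin\theta\ge t^{-0.7}$.

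Let $Fp$ be the mass of the interior of $v'$ outside $C_v$. Considering $(v+v')\cdot x$ gives
$$\mathbb P(C_v\cap C_{v'})\le e^{-\tau^2/(1+\cos\theta)},\qquad F\ge1-1/t-\mathbb P(C_v\cap C_{v'})/p.\tag{11}$$
For acute $\theta$, we also have $F\ge\sin\theta/13$. To see this, write $v\cdot x=\cos\theta\,(v'\cdot x)+Z\sin\theta$ with $Z$ standard normal, and require $Z\le-1$ and $\tau+2\eta<v'\cdot x\le\tau+\sin\theta$.

We claim that
$$\Psi(v,v')\le n^Ct^{2|O|}F^{-d/2}+\text{negligible}.\tag{12}$$
Reveal all $r_k$, $v\cdot x_k$ and $v'\cdot x_k$. Call a point *eligible* for a cap if it lies in the core with $-sr_k\in[1,2]$. This has probability $\pi_0$. Eligibility for both caps has probability at most $\pi_0\omega/\sin\theta$.

Each cap needs $b'=b-|O|$ eligible points outside $O$. Summing over the number of shared points bounds the probability of this by
$$\Big(\tbinom n{b'}\pi_0^{b'}\Big)^2\Big(1+\frac{2d\omega}{n\pi_0\sin\theta}\Big)^d\le2t^{2|O|}\Big(\tbinom nb\pi_0^b\Big)^2.$$

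Let $T$ be the sum of $r_k^2$, $k\notin O$, over the interior of $v$. Let $T'$ be the same sum over the interior of $v'$ outside $C_v$. The lower-tail inequality for independent nonnegative variables gives $T\ge(1-1/d)t$ and $T'\ge(1-1/d)tF$, except with probability $e^{-t^{0.2}}$. This exception is negligible even after multiplication by $W_{\max}^2$.

Choose a $(b-2)$-dimensional subspace of $V$ orthogonal to $(v,0)$, $(v',0)$ and $(0,1)$. For $k\notin O$, the projections of $\tilde x_k$ on it are still independent standard Gaussians. Hence $|G_v|\le\delta d^{-4}$ has conditional probability at most $\nu(T)$. After the points in $C_v$ are fully revealed, the same event for $G_{v'}$ has probability at most $\nu(T')$. Multiplying these bounds by $W_{\max}^2$ proves (12).

It remains to integrate (12). Fix a small constant $\theta_0$.

- If $\hat\theta\le\theta_0$, the density times $F^{-d/2}$ is at most $\sqrt d\,26^{d/2}(\sin\hat\theta)^{0.48d}$, which is negligible.
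- If $\hat\theta>\theta_0$ and $\cos\hat\theta>0.01$, then $F=1-o(1)$ by (11). These pairs have measure $e^{-\Omega(d)}$, so they contribute negligibly.
- If $\cos\hat\theta\le0.01$, then $\cos\theta\le0.03$. Now (11) gives $F^{-d/2}\le2$ and $\mathbb P(C_v\cap C_{v'})\le n^{-1.9}$. ∎

### C.4 Concentration

A kernel is *canonical* if it has mean zero in each argument.

**Lemma C.3.** *Let $k(\zeta_1,\dots,\zeta_l)$ be bounded by a power of $n$. Suppose $|k|\le B\prod_iD(x_i)$ outside a negligible set, where $B\ge n^{-O(1)}$. Let $Y$ be the sum of $k$ over distinct sample indices. With probability $1-O(n^{-9})$,*
$$|Y-\mathbb EY|\le CBt^ln^{-1/100},$$
*and $|Y|\le Bn^{-l/100}$ if $k$ is canonical.*

*Proof.* In the canonical case, expand $\mathbb EY^{200}$. Terms in which some index occurs only once vanish. An index occurring $a\ge2$ times contributes at most $n\mathbb ED^a$. By (6), $\|Y\|_{200}\le CBn^{-0.055l}$, and Markov's inequality applies.

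In general, use the Hoeffding decomposition. Since $\mathbb ED\le2p$ and $p\le D$, its part of order $a$ is a canonical sum with $B$ replaced by $CBt^{l-a}$. ∎

**Lemma C.4.** *Add at most two fixed points, called roots, to the sample, and assume they form a regular tuple. Let $\psi_v=\tilde O(1)$ be a symmetric function of the random points in $C_v$ that vanishes unless the roots lie in $C_v$. Put $Z=\int W_v\psi_v\,dv$. With probability $1-O(n^{-9})$,*
$$|Z-\mathbb EZ|\le t^{-10}\prod_{\text{roots}}D(x).$$

*Proof.* Write $Z=\sum_SZ_S$ for the Hoeffding decomposition (Efron & Stein, 1981). Put $\partial_S=\prod_{i\in S}(1-\mathbb E_i)$, so that $\partial_SZ=\sum_{T\supseteq S}Z_T$ and $Z_S=\mathbb E[\partial_SZ\mid\zeta_S]$.

Let $Z^{-T}$ be $Z$ computed with the points in $T$ deleted, and set $\nabla_SZ=\sum_{T\subseteq S}(-1)^{|T|}Z^{-T}$. Then $\partial_SZ=\partial_S\nabla_SZ$. The contribution of $v$ to $\nabla_SZ$ cancels unless all points of $S$ lie in $C_v$. Therefore
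$$|\nabla_SZ|\le\tilde O(1)\sum_{T\subseteq S}\int W_v^{-T}\,\mathbf 1\{x_S\text{ and the roots lie in }C_v\}\,dv.\tag{13}$$

By (13) and Lemma C.2, the parts of order at least $L$ have total second moment at most
$$\sum_{|S|=L}\mathbb E(\partial_SZ)^2\le\tilde O(1)\,n^{L+C_0}t^{2L+4}n^{-1.9L}\le n^{-60}$$
for a large constant $L$. Their sum is below $n^{-20}$ with the required probability.

For $|S|=l<L$, (7), (9) and (13) bound $|Z_S|$ by $Ct^{l+3}\prod_{S\cup\text{roots}}D$ outside a negligible set. By Lemma C.3, the part of order $l\ge1$ is at most $Ct^{l+3}n^{-l/100}\prod_{\text{roots}}D$. Summing over $l$ finishes the proof. ∎

## D Proof of Proposition 4.3

Fix $\mathcal I$ and $s$, and condition on the inputs and bulk labels in $\mathcal I$. Assume $J\ne\emptyset$. Set $\beta_k=|y_k|/\max_J|y_j|$ for $k\in J$, and $\beta_k=-1$ for $k\in\mathcal I\setminus J$.

Except with probability $n^{-20}$, all these inputs have $|e\cdot x_k|\le5\tau$, and their projections on $e^\perp$ have least singular value at least $\sqrt d/2$. We can then solve
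$$(0.1e+u)\cdot x_k-\tau-\eta=\beta_k\qquad(k\in\mathcal I)$$
with $u$ in the span of those projections and $|u|^2\le16j_0\tau^2/d\le0.01$.

Take $v_0=0.1e+u$ and $V=V_J$, and let $U$ be the orthogonal complement of $e$ and the inputs in $\mathcal I$. This is a frame, and $w_v^0\cdot\tilde x_k=\beta_k$ for all $v$ and all $k\in\mathcal I$.

Apply Lemma C.4 to the sample outside $\mathcal I$, with no roots and $\psi=1$. Since $\mathbb EW_v^s=1-o(1)$, some $v$ has $W_v^s>0$ with probability $1-O(n^{-9})$.

The vector $w_v$ lies in $V_J$. Its pre-activations on $\mathcal I$ are within $\eta/2$ of the $\beta_k$. Thus $\mathcal I\setminus J$ is inactive with a margin, and $\mathcal I$ contributes nothing to $g$ near $w_v$. By Lemma C.1, $w_v/|w_v|$ is a trap with block $J$. A union bound over at most $2nd$ pairs $(\mathcal I,s)$ completes the proof. ∎

## E Proof of Proposition 4.4

Use the frame $v_0=0.1e$, $U=e^\perp$, $V=\mathbb R^{d+1}$. Let $\phi_v(k)$ equal $w_v\cdot\tilde x_k$ on the interior and zero elsewhere. This is $\phi(w_v)_k$ when all $|\tilde x_k|\le d$. For $k,j\in A$, put
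$$M_{kj}^s=\int W_v^s\phi_v(k)\phi_v(j)\,dv.$$
We show that $M^+$ and $M^-$ nearly coincide and that each has at most one small eigenvalue. These two facts will imply the proposition.

### E.1 The Entries

Let $h_v^+$ be $h_v$ restricted to the interior, and put $H(x)=\int h_v^+(x)^2dv$. Points of $\mathcal W$ are regular, and their thresholds $(\tau-v_0\cdot x)/\rho$ lie in $[\tau/2,\tau]$. By (G), on $\mathcal W$ we have
$$H\gtrsim D/\tau^2,\qquad H=\tilde O(D),\qquad H\ge1/n.$$

Put $P_v(x,x')=\tilde x^\top S_v^{-1}\tilde x'$ and $\vartheta_v(\zeta)=\frac12(1-r^2)P_v(x,x)$. Fix the values $r_O$ at one or two interior points, with $|r_k|\le d$. This shifts the mean of $G_v$ by $z=\sum_Or_k\tilde x_k$ and removes $\sum_O\tilde x_k\tilde x_k^\top$ from its covariance. On $\Gamma_v$, comparing the two Gaussian densities gives
$$\frac{\mathbb P(R_v^s\mid X,r_O)}{\mathbb P(R_v^s\mid X)}=1+\frac12\sum_O\tilde x_k^\top\Sigma_v^{-1}\tilde x_k-\frac12z^\top\Sigma_v^{-1}z+\tilde O(\delta/t).$$
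The main terms do not depend on $s$. Moreover, $\Sigma_v^{-1}=S_v^{-1}/t+\tilde O(t^{-1.4})$ and $\phi_v(k)=h_v^+(x_k)+O(\delta/t)$.

Write $D_k=D(x_k)$. For regular pairs in $\mathcal S=\mathcal W\times[-d,d]$, we obtain from (7)
$$\mathbb E[M_{kk}^s\mid\zeta_k]=H(x_k)+\tilde O(1/t)D_k,\qquad\mathbb E[M_{kj}^s\mid\zeta_k,\zeta_j]=\kappa(\zeta_k,\zeta_j)+\tilde O(\delta/t)D_kD_j,$$
where
$$\kappa(\zeta,\zeta')=\int h_v^+(x)h_v^+(x')\Big[\Big(1+\frac{\vartheta_v(\zeta)}t\Big)\Big(1+\frac{\vartheta_v(\zeta')}t\Big)-\frac{rr'P_v(x,x')}t\Big]dv.$$

Let $\hat\kappa=\kappa/\sqrt{H(x)H(x')}$ on regular pairs in $\mathcal S$, and zero otherwise. Then $\hat\kappa=\tilde O(\sqrt{D(x)D(x')})$. Let $K$ be the matrix $(\hat\kappa(\zeta_k,\zeta_j))_{k,j\in A}$ with zero diagonal, and write $H$ also for $\operatorname{diag}(H(x_k))$.

Apply Lemma C.4 to every entry of $M^s$. Lemma C.3 gives $\sum_kD_k\le3t$. Hence, with probability $1-O(n^{-7})$,
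$$\|H^{-1/2}M^sH^{-1/2}-(I+K)\|=\tilde O(\delta)\qquad(s=\pm1).\tag{14}$$

### E.2 A Spectral Gap for the Kernel

Let $\mathcal K$ be the operator with kernel $\hat\kappa$ on $L^2(\mathcal S,n\mathbb P)$. We claim that
$$I+\mathcal K\succeq\gamma_0\quad\text{on a hyperplane, for some }\gamma_0=d^{-C}.\tag{15}$$
Restoring the kernel on irregular pairs changes $\mathcal K$ negligibly.

Write a test function as $\sqrt H\,z$, with $z$ supported on $\mathcal S$. Put $\|z\|^2=\mathbb E[Dz^2]/p$ and $q(x)=\mathbb E_r[rz(x,r)]$. Our hyperplane is $\mathbb E[Dq]=0$.

Let $\langle\cdot\rangle_v$ denote expectation given the interior of $v$. Let $L_v$ be the orthogonal projection of $qh_v$ onto affine functions under this law. The product term in $\kappa$ is positive semidefinite, and $P_v$ is the kernel of this projection. Dropping the product term gives
$$\frac{\langle\sqrt Hz,(I+\mathcal K)\sqrt Hz\rangle}t\ \ge\ \frac12\int\big(\langle h_v^2z^2\rangle_v-\langle L_v^2\rangle_v\big)dv=\frac12\int\langle h_v^2(z-rq)^2\rangle_v\,dv+\frac{\mathcal E}2,$$
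where $\mathcal E=\int\langle(qh_v-L_v)^2\rangle_v\,dv$. The last integral in the display is $\gtrsim\|z-rq\|^2/\tau^2$. Since $\|z\|^2=\|z-rq\|^2+\|q\|^2$, it remains to prove $\mathcal E\ge d^{-C}\|q\|^2$.

Write $L_v=c_vh_v+B_v$, where $B_v$ is an affine function of the component of $x$ orthogonal to $v$. That component is independent of $h_v$. As $L_v$ is a projection, $\int c_v^2\,dv=\tilde O(\|q\|^2)$.

Let $\alpha$ be a fixed negative power of $d$. The layer $\{h_v\le\alpha\}$ has conditional mass of order $\tau\alpha$. By (G), $\mathbb P_v(\eta<h_v(x)\le\alpha)\lesssim\tau\alpha D(x)$ on $\mathcal W$. Square the identity $B_v=(L_v-qh_v)+(q-c_v)h_v$ and integrate over this layer and over $v$. This gives
$$\int\langle B_v^2\rangle_v\,dv\lesssim\mathcal E/\alpha+\tilde O(\alpha^2)\|q\|^2.$$
The same identity on the whole interior then yields
$$\int\langle(q-c_v)^2h_v^2\rangle_v\,dv\lesssim\mathcal E/\alpha+\tilde O(\alpha^2)\|q\|^2.\tag{16}$$

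For a lower bound, restrict to $\mathcal W\cap\{h_v\ge1/\tau\}$ and compare two independent points. By (G), a regular pair in $\mathcal W$ lies in this set with $\mathbb P_v$-probability $\gtrsim D(x)D(x')$. For each $x\in\mathcal W$, the irregular partners have negligible mass. So, up to a negligible multiple of $\|q\|^2$, the left side of (16) is
$$\gtrsim\frac1{\tau^2p^2}\,\mathbb E\big[D(x)D(x')(q(x)-q(x'))^2\mathbf 1_{x,x'\in\mathcal W}\big]\ge\frac{\|q\|^2}{\tau^2}.$$
Here we used $\mathbb E[Dq]=0$ and $\mathbb E[D\mathbf 1_{\mathcal W}]\ge p/2$. Taking $\alpha$ small enough absorbs the last term of (16) and proves (15).

### E.3 A Spectral Gap for the Sample

We use finite-rank approximation, following Koltchinskii & Giné (2000). The Hilbert–Schmidt norm of $\mathcal K$ is at most $t^2$. So at most $t^{10}$ eigenvalues $\mu_a$ have $|\mu_a|\ge t^{-3}$. By the eigenvalue equation and Cauchy–Schwarz, their unit eigenfunctions satisfy $|u_a|\le t^4\sqrt D$.

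The remainder $\kappa'=\hat\kappa-\sum_a\mu_au_a\otimes u_a$ is bounded by $t^{21}\sqrt{D(x)D(x')}$. Its operator satisfies $\operatorname{tr}\mathcal K'^4\le t^{-2}$.

Recall that $n^{1/100}=t^{1000}$. By Lemma C.3, the following hold with probability $1-O(n^{-8})$.

- The Gram matrix of the vectors $(u_a(\zeta_k))_{k\in A}$ is within $t^{-100}$ of the identity in operator norm.
- The diagonal entries of the finite-rank part are at most $t^{20}n^{-0.24}$.
- The zero-diagonal matrix $K'$ of $\kappa'$ has $\operatorname{tr}K'^4\le2t^{-2}$.

For the last item, apply Lemma C.3 to the 4-cycles with distinct indices. Cycles with a repeated index contribute $O(t^{87}n^{-0.24})$.

Thus $\|K'\|\le2t^{-1/2}$, and the second smallest eigenvalue of $I+K$ is at least $\gamma_0-O(t^{-1/2})$. By (14), that of $H^{-1/2}M^sH^{-1/2}$ is at least $\gamma_0/2$.

### E.4 Positive Spanning

We may assume $|r|\ge1$ and, by Lemma C.4, $\int W_v^s\,dv\le2$. Then $r^\top M^sr\le2\varepsilon^2$, so $r$ is an almost null vector. By E.3, every $z$ with $z^\top Hr=0$ and $z^\top Hz=1$ satisfies $z^\top M^sz\ge\gamma_0/4$.

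Fix such a $z$, and let $\bar z=(|z_k|)_k$. Let $\beta$ be the maximum of $0$ and all values $s\,z\cdot\phi_v$ with $W_v^s>0$. For these $v$,
$$(z\cdot\phi_v)^2\le(2\beta-s\,z\cdot\phi_v)(\bar z\cdot\phi_v).$$
Integrate against $W_v^s$, sum over both signs, and use (14):
$$\gamma_0/2\le8\beta\max_v(\bar z\cdot\phi_v)-\bar z^\top(M^+-M^-)z\le\tilde O(\beta\sqrt{nt})+\tilde O(\delta).$$
Since $\tilde O(\delta)=o(\gamma_0)$, we get $\beta\ge1/n$.

Finally, let $z_0\perp r$ be a unit vector. Choose $a$ so that $z_0-ar$ is $H$-orthogonal to $r$. Then $|a|\le n$, and $z_0-ar$ has $H$-norm at least $n^{-1/2}$. Hence some $v$ and $s$ with $W_v^s>0$ satisfy
$$s\,z_0\cdot\phi_v\ge n^{-3/2}-n\varepsilon.$$
Dividing by $|w_v|\le d$ leaves at least $n^{-3}$. By Lemma C.1 the vectors $w_v/|w_v|$ are reservoir traps. There are finitely many of them, since each is determined up to sign by its band points. Their signed projected features have support function at least $n^{-3}$ in every unit direction of $r^\perp$, which proves the proposition. ∎

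## F Connectivity from Width $n+1$

Order the inputs along a generic direction and place a threshold just below each one. This gives weights $u_1,\dots,u_n$ with a triangular, invertible feature matrix.

Let $m\ge n+1$, and take a point of $\mathcal Z_m$ whose first $j<n$ input weights are $u_1,\dots,u_j$. The $m$ feature vectors have a linear dependence, and it must involve some neuron $i>j$. Move the output weights along this dependence until $a_i=0$.

If $i\ne j+1$, move $w_i$ to $w_{j+1}$ and transfer the output weight of neuron $j+1$ to neuron $i$. Neuron $j+1$ now has output weight zero, so we can move it to $u_{j+1}$.

After $n$ rounds, shrink the remaining neurons to zero while adjusting the first $n$ output weights. All these moves stay in $\mathcal Z_m$, and the endpoint does not depend on the starting point. ∎
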